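# A Short Regret Analysis for Quantum Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the quantum kernelized bandit problem, in which a player maximizes a function in a reproducing kernel Hilbert space (RKHS) by querying quantum reward oracles. Hikima, Murao, Takemori and Umeda bounded the regret of their algorithm QMCKernelUCB under polynomial and exponential eigendecay. We give a short, self-contained proof of their theorem, for the same algorithm, parameters and assumptions. The confidence interval follows by evaluating the least-squares objective at the true reward function. The number of stages is bounded by comparing the determinant of one matrix with the product of its diagonal entries. No operator determinant, eigenvalue tail estimate or choice of truncation level is needed. Under $\beta_p$-polynomial eigendecay the proof also removes a logarithmic factor. A few further lines improve the exponent $3/(1+\beta_p)$ to $3/(2+\beta_p)$ when the tradeoff parameter is retuned.

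## 1 INTRODUCTION

A quantum computer can estimate a bounded mean with quadratically fewer queries than classical sampling [Montanaro, 2015]. Wan et al. [2023] used this speedup to obtain polylogarithmic regret for multi-armed and linear bandits. Dai et al. [2023] and Hikima et al. [2024] extended their linear algorithm to rewards in an RKHS. The main theorem of the latter paper allows the quantum mean estimates to be biased, and it bounds the regret in terms of the eigenvalues of the kernel (Table 1).

These algorithms run in stages, and most of the analysis goes into counting the stages. The existing proofs identify this count with a weighted information gain. Following Vakili et al. [2021], they then split the RKHS into a $D$-dimensional part and a tail, bound the two parts separately, and optimize over $D$.

Table 1: Regret bounds for QMCKernelUCB over $T$ rounds, each holding with probability at least $1-\delta$.

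| Reference | Eigendecay | Parameter $\eta$ | Order of the regret |
|---|---|---|---|
| Hikima et al. [2024] | polynomial | $T^{-1/(1+\beta_p)}$ | $T^{\frac{3}{1+\beta_p}}\log^{3(1-1/\beta_p)/2}(T)\log\frac T\delta$ |
| | exponential | $1$ | $\log^{3(1+1/\beta_e)/2}(T)\log\frac{\log T}{\delta}$ |
| Theorem 5.4 below | polynomial | $T^{-1/(1+\beta_p)}$ | $T^{\frac{3}{1+\beta_p}}\log\frac T\delta$ |
| | exponential | $1$ | $\log^{3(1+1/\beta_e)/2}(T)\log\frac{\log T}{\delta}$ |
| Theorem 5.6 below | polynomial | $T^{-1/(2+\beta_p)}$ | $T^{\frac{3}{2+\beta_p}}\log\frac T\delta$ |

**Contributions.** We show that the splitting is unnecessary. Every completed stage doubles the determinant of the design matrix. In the Mercer basis, the query budget bounds each diagonal entry of this matrix. After $n$ completed stages, Hadamard's inequality therefore gives
$$2^n\le\prod_j\bigl(1+\kappa\lambda_j\eta^2T^2\bigr),$$
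where the $\lambda_j$ are the eigenvalues and $\kappa$ is a constant. For each type of eigendecay, one change of variables in an integral finishes the count. Appendix A contains the complete proof of the main theorem. It uses only the guarantee of the quantum subroutine and two textbook facts about determinants.

**Comparison to Hikima et al. [2024].** We keep the outline that they inherit from Wan et al. [2023], namely optimism and determinant doubling, and replace both technical components. **(i) The stage count** becomes the inequality above. **(ii) The confidence interval** becomes one chain of inequalities, with no formula for the estimator. **(iii) The bounds are sharper** under polynomial eigendecay. Section 6 gives a detailed comparison and credits earlier uses of the tools.

## 2 PRELIMINARIES

### 2.1 QUANTUM MONTE CARLO

A quantum oracle for a random variable that equals $v(\omega)\in[0,1]$ with probability $p(\omega)$ is a unitary $\mathcal O$ satisfying
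$$\mathcal O|0\rangle=\sum_\omega\sqrt{p(\omega)}\,|\omega\rangle\Bigl(\sqrt{1-v(\omega)}\,|0\rangle+\sqrt{v(\omega)}\,|1\rangle\Bigr).$$
Quantum computation enters the algorithm only through the following subroutine.

**Lemma 2.1** (Montanaro [2015]). *There is a universal constant $C>1$ with the following property. For $\epsilon>0$ and $\delta'\in(0,1/2]$, an algorithm $\mathrm{QMC}(\mathcal O,\epsilon,\delta')$ makes at most $C\epsilon^{-1}\log(1/\delta')$ queries to $\mathcal O$ and $\mathcal O^\dagger$. With probability at least $1-\delta'$, its output is within $\epsilon$ of the mean $\sum_\omega p(\omega)v(\omega)$.*

### 2.2 TWO FACTS ABOUT DETERMINANTS

For a positive definite matrix $A\in\mathbb R^{D\times D}$ and $v\in\mathbb R^D$,
$$\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A,\qquad \det A\le\prod_{j=1}^DA_{jj}.\tag{1}$$
The identity is $\det(I+ww^\top)=1+\|w\|^2$ with $w=A^{-1/2}v$. The inequality is Hadamard's. To prove it, rescale $A$ to have unit diagonal and apply the AM–GM inequality to its eigenvalues.

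## 3 PROBLEM FORMULATION

### 3.1 QUANTUM BANDITS

Each action $x\in\mathcal X$ has a quantum oracle $\mathcal O_x$ with mean $\mu(x)\in[0,1]$. In each of $T$ rounds, the player picks an action and may query its oracle or the adjoint once. Playing $x$ costs $\mu(x^*)-\mu(x)$, where $x^*$ maximizes $\mu$. The regret $R(T)$ is the total cost. We take $T\ge3$ so that $\log\log T>0$. For smaller $T$ the regret is at most $2$.

### 3.2 RKHS AND EIGENDECAY

The function $\mu$ lies in the RKHS $\mathcal H_k$ of a kernel $k$. We write $f^\top g$ for the inner product and put $\|f\|_V^2=f^\top Vf$. The feature map $\phi(x)=k(\cdot,x)$ satisfies $\phi(x)^\top f=f(x)$.

Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\psi_1,\psi_2,\dots$ be the Mercer eigenvalues and eigenfunctions of $k$. These sequences may be finite. The kernel has

- *polynomial eigendecay* if $\lambda_j\le C_pj^{-\beta_p}$ for all $j$, where $C_p>0$ and $\beta_p>1$;
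- *exponential eigendecay* if $\lambda_j\le C_{e,1}\exp(-C_{e,2}j^{\beta_e})$ for all $j$, where $C_{e,1},C_{e,2},\beta_e>0$.

## 4 THE ALGORITHM AND CONFIDENCE INTERVAL

### 4.1 THE ALGORITHM

QMCKernelUCB takes a failure probability $\delta\in(0,1)$, a regularizer $\rho>0$, a norm bound $S$, a tradeoff parameter $\eta>0$, and a number $M\ge e$ intended to bound the number of stages. Put $L=\log(M/\delta)\ge1$. Given actions $x_i$, accuracies $\epsilon_i$ and observations $y_i$ for $i\le s$, define
$$\ell_s(f)=\rho\|f\|^2+\sum_{i\le s}\frac{(f(x_i)-y_i)^2}{\epsilon_i^2},\qquad V_s=\rho I+\sum_{i\le s}\frac{\phi(x_i)\phi(x_i)^\top}{\epsilon_i^2},$$
$$\widetilde\mu_s=\operatorname*{argmin}_{f\in\mathcal H_k}\ell_s(f),\qquad\widetilde\sigma_s(x)=\|\phi(x)\|_{V_s^{-1}},\qquad b_s=\sqrt\rho\,S+\eta\sqrt s.$$

**Algorithm 1** (QMCKernelUCB, Hikima et al. [2024]). For stages $s=1,2,\dots$, until $T$ rounds have been played:

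1. Choose $x_s$ maximizing $\widetilde\mu_{s-1}(x)+b_{s-1}\widetilde\sigma_{s-1}(x)$, and set $\epsilon_s=\widetilde\sigma_{s-1}(x_s)$.
2. Play $x_s$ for $N_s=\lceil CL/(\eta\epsilon_s)\rceil$ rounds, and use them to compute $y_s=\mathrm{QMC}(\mathcal O_{x_s},\eta\epsilon_s,\delta/M)$.

As in the original, the maxima are assumed to be attained. We have made the rounding of $N_s$ explicit, and we read $N_s=\infty$ if $\epsilon_s=0$. Let $m$ be the number of stages started. Stages $1,\dots,m-1$ are completed, while the horizon may cut stage $m$ short.

### 4.2 CONFIDENCE INTERVAL

The confidence interval is deterministic, so any bias of QMC is irrelevant to it.

**Proposition 4.1.** *Suppose that $\|\mu\|\le S$ and that $|y_i-\mu(x_i)|\le\eta\epsilon_i$ for all $i\le s$. Then $|\mu(x)-\widetilde\mu_s(x)|\le b_s\widetilde\sigma_s(x)$ for all $x\in\mathcal X$.*

## 5 REGRET ANALYSIS

Section 5.1 states the results, and Section 5.2 explains the stage count. Section 5.3 gives an improvement that the main proof does not need.

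### 5.1 MAIN RESULTS

We use the following assumptions of Hikima et al. [2024] throughout.

**Assumption 5.1.** (a) The functions $\sqrt{\lambda_j}\psi_j$ form an orthonormal basis of $\mathcal H_k$. (b) $\|\psi_j\|_\infty\le\overline\psi$ for all $j$. (c) $\|\mu\|\le S$.

Put $\kappa=\overline\psi^2/\rho$. The constants in $O(\cdot)$ depend only on $\rho$, $S$, $\overline\psi$ and the eigendecay constants. First, the usual optimism argument bounds the regret in terms of the number of stages.

**Proposition 5.2.** *If $m\le M$ on every run, then with probability at least $1-\delta$,*
$$R(T)\le m\Bigl(1+2CL\bigl(\sqrt\rho\,S\eta^{-1}+\sqrt m\bigr)\Bigr).$$

Next, we count the stages.

**Proposition 5.3.** *The following bounds hold on every run, for all $M\ge e$ and $\delta\in(0,1)$. The constants $c_p,c_e\ge e$ depend only on $\kappa$ and the eigendecay constants.*

1. *Under polynomial eigendecay, if $\eta=T^{-1/(1+\beta_p)}$, then $m\le c_p\eta^{-2}$.*
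2. *Under exponential eigendecay, if $\eta=1$, then $m\le c_e\log^{1+1/\beta_e}(T)$.*

Together, these propositions give Theorem 5.4 of Hikima et al. [2024], without the factor $\log^{3(1-1/\beta_p)/2}(T)$ in its first part.

**Theorem 5.4.** *Suppose that Assumption 5.1 holds.*

1. *Under polynomial eigendecay, run Algorithm 1 with $\eta=T^{-1/(1+\beta_p)}$ and $M=c_p\eta^{-2}$. With probability at least $1-\delta$,*
$$R(T)=O\Bigl(T^{\frac3{1+\beta_p}}\log\frac T\delta\Bigr).$$
2. *Under exponential eigendecay, run Algorithm 1 with $\eta=1$ and $M=c_e\log^{1+1/\beta_e}(T)$. With probability at least $1-\delta$,*
$$R(T)=O\Bigl(\log^{3(1+1/\beta_e)/2}(T)\,\log\frac{\log T}\delta\Bigr).$$

### 5.2 SKETCH OF THE PROOF

The stage count rests on the following consequence of (1).

**Proposition 5.5.** *Let $u_1,\dots,u_n$ be vectors in a separable real Hilbert space, and let $u_{sj}$ be the coordinates of $u_s$ in an orthonormal basis. Suppose that*
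$$u_s^\top\Bigl(I+\sum_{i<s}u_iu_i^\top\Bigr)^{-1}u_s\ge1\qquad(s=1,\dots,n).\tag{2}$$
*Then $2^n\le\prod_j\bigl(1+\sum_su_{sj}^2\bigr)$.*

The choice of $\epsilon_s$ makes the vectors $u_s=\phi(x_s)/(\sqrt\rho\,\epsilon_s)$ satisfy (2) with equality. Their Mercer coordinates obey $u_{sj}^2\le\kappa\lambda_j\epsilon_s^{-2}$, and the horizon forces $\sum_{s<m}\epsilon_s^{-1}\le\eta T$. This gives $m-1\le F(\eta^2T^2)$, where
$$F(a)=\sum_j\log_2(1+\kappa\lambda_ja).$$
Comparing the sum with an integral yields Proposition 5.3.

### 5.3 A SHARPER EXPONENT

Condition (2) survives when vectors are deleted, so we may discard the longest stages before counting. This improves the exponent.

**Theorem 5.6.** *Suppose that Assumption 5.1 and polynomial eigendecay hold. There is a constant $c_p'\ge e$, depending only on $\kappa,C_p,\beta_p$, such that every run with $\eta\ge1/T$ and $M\ge e$ satisfies*
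$$m\le c_p'(\eta T)^{2/(1+\beta_p)}.$$
*If $M$ equals this bound, then with probability at least $1-\delta$,*
$$R(T)=\begin{cases}O\bigl(T^{3/(1+\beta_p)}\log(T/\delta)\bigr)&\text{for }\eta=1,\\[2pt] O\bigl(T^{3/(2+\beta_p)}\log(T/\delta)\bigr)&\text{for }\eta=T^{-1/(2+\beta_p)}.\end{cases}$$

Thus the exponent $3/(1+\beta_p)$ is already reached at $\eta=1$, and tuning $\eta$ gives sublinear regret for every $\beta_p>1$. For $\eta=T^{-1/(1+\beta_p)}$ the count gives $m=o(\eta^{-2})$. Hence Theorem 5.4(1) holds for large $T$ whichever positive constant is used as $c_p$.

## 6 LITERATURE OVERVIEW

### 6.1 COMPARISON TO THE EXISTING PROOFS

#### 6.1.1 Confidence Interval

Hikima et al. [2024, Lemma C.2] start from the closed form of the estimator and an error decomposition of Wan et al. [2023]. They bound the noise term using the duality of the trace and spectral norms and an operator identity. Appendix A.1 replaces these steps with the fact that the minimum of $\ell_s$ is nonnegative.

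#### 6.1.2 Number of Stages

Their count has four steps:

1. Define an operator determinant and relate it to $m$ (their Appendix B and Lemma C.5).
2. Split it along a projection, using a Schur complement and two trace inequalities (their Proposition 5.5).
3. Bound the two resulting traces (their Corollary 5.6).
4. Import tail estimates from Vakili et al. [2021] and optimize the rank of the projection (their Lemma C.4).

Dai et al. [2023] also use this splitting. Here a single display about finite matrices, equation (3), both links the determinant to $m$ and bounds it. We truncate only in order to pass to a limit, so there is no truncation error to estimate.

The shorter argument also settles a small point. In the polynomial case, their count is $m\le c_p\eta^{-2}\log^{1-1/\beta_p}(T)$. This does not give the condition $m\le M$ for the stated choice $M=c_p\eta^{-2}$. Enlarging $M$ would repair their argument, and Proposition 5.3 above shows that the stated choice is valid.

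### 6.2 RELATED WORK

Determinant doubling and the per-stage regret bound come from Wan et al. [2023]. Propositions 4.1 and 5.2 are, up to rounding and phrasing, statements of Hikima et al. [2024]. The proof of Proposition 5.2 and the budget inequality (4) follow these two papers. The idea behind our proof of Proposition 4.1 is classical in set-membership estimation, where an energy constraint confines the unknown to an ellipsoid around a least-squares estimate [Bertsekas and Rhodes, 1971].

Sums like $F$ appear in Seeger et al. [2008] as bounds on the expected information gain of a random design. The closest precedent for our count is Hu and Simchi-Levi [2026]. They use Hadamard's inequality to bound the unweighted information gain of one kernel, the sum of a linear and a periodic Sobolev kernel. We apply it to the weighted design of Algorithm 1, for every kernel satisfying Assumption 5.1.

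Janz et al. [2026] obtain information gain bounds without the extra logarithm by another route. They use a low-rank splitting, optimize the rank to bound the effective dimension, and integrate over the regularizer. That route has more steps, but it does not need bounded eigenfunctions. Passing to a subsequence, as we do for Theorem 5.6, is the device of the elliptical potential count lemma [Lattimore and Szepesvári, 2020, Exercise 19.3; Flynn and Reeb, 2024].

## 7 CONCLUSION

The regret bounds for QMCKernelUCB follow from completing a square, Hadamard's inequality and an integral comparison. Like the original theorem, our results assume uniformly bounded eigenfunctions. Janz et al. [2026] note that this assumption does not appear to have been verified for the Matérn and squared exponential kernels. We do not know whether the exponent $3/(2+\beta_p)$ is optimal.

## References

- D. P. Bertsekas and I. B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. *IEEE Transactions on Automatic Control*, 16(2):117–128, 1971.
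- Z. Dai, G. K. R. Lau, A. Verma, Y. Shu, B. K. H. Low, and P. Jaillet. Quantum Bayesian optimization. *NeurIPS*, 2023.
- H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.
- Y. Hikima, K. Murao, S. Takemori, and Y. Umeda. Quantum kernelized bandits. *UAI*, PMLR 244:1640–1657, 2024.
- H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Montanaro. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 471:20150301, 2015.
- M. W. Seeger, S. M. Kakade, and D. P. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54(5):2376–2382, 2008.
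- S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.

# APPENDIX

## A PROOFS FOR THE MAIN THEOREM

### A.1 PROOF OF PROPOSITION 4.1

The function $\ell_s$ is quadratic, with quadratic part $\|f\|_{V_s}^2$ and minimizer $\widetilde\mu_s$. Hence $\ell_s(f)=\ell_s(\widetilde\mu_s)+\|f-\widetilde\mu_s\|_{V_s}^2$. Since $\ell_s\ge0$,
$$\|\mu-\widetilde\mu_s\|_{V_s}^2\le\ell_s(\mu)\le\rho S^2+\eta^2s\le b_s^2.$$
By Cauchy–Schwarz, $|\phi(x)^\top(\mu-\widetilde\mu_s)|\le b_s\|\phi(x)\|_{V_s^{-1}}$. ∎

### A.2 PROOF OF PROPOSITION 5.2

Given the past, a completed stage $s$ has $|y_s-\mu(x_s)|>\eta\epsilon_s$ with probability at most $\delta/M$, by Lemma 2.1. There are at most $M$ stages, so with probability at least $1-\delta$ this never happens. On that event, Proposition 4.1 and the choice of $x_s$ give, for every $s\le m$,
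$$\mu(x^*)\le\widetilde\mu_{s-1}(x^*)+b_{s-1}\widetilde\sigma_{s-1}(x^*)\le\widetilde\mu_{s-1}(x_s)+b_{s-1}\epsilon_s\le\mu(x_s)+2b_{s-1}\epsilon_s.$$
Stage $s$ has at most $1+CL/(\eta\epsilon_s)$ rounds, each costing at most $\min\{1,2b_{s-1}\epsilon_s\}$. It therefore costs at most $1+2CLb_{s-1}/\eta$, and it costs nothing if $\epsilon_s=0$. Summing over $s\le m$ proves the claim. ∎

### A.3 PROOF OF PROPOSITION 5.5

First suppose that the space is $\mathbb R^D$. Put $A_s=I+\sum_{i\le s}u_iu_i^\top$. The two parts of (1) give, for any vectors $u_1,\dots,u_n$,
$$\prod_{s=1}^n\bigl(1+u_s^\top A_{s-1}^{-1}u_s\bigr)=\det A_n\le\prod_j\Bigl(1+\sum_su_{sj}^2\Bigr).\tag{3}$$
In infinite dimension, apply (3) to the projections of the $u_s$ on the first $D$ basis vectors, and let $D\to\infty$. The left side is continuous in $(u_1,\dots,u_n)$, and the right side increases with $D$. So the inequality between the two products persists. Under (2), the left side is at least $2^n$. ∎

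### A.4 PROOF OF PROPOSITION 5.3

The first $n=m-1$ stages fit in $T$ rounds, and $N_s\ge1/(\eta\epsilon_s)$ because $CL\ge1$. Hence
$$\sum_{s\le n}\epsilon_s^{-1}\le\eta T,\qquad\text{and so}\qquad\sum_{s\le n}\epsilon_s^{-2}\le\eta^2T^2.\tag{4}$$
For $s\le n$, put $u_s=\phi(x_s)/(\sqrt\rho\,\epsilon_s)$. Then $I+\sum_{i<s}u_iu_i^\top=V_{s-1}/\rho$, so the left side of (2) equals $\widetilde\sigma_{s-1}(x_s)^2/\epsilon_s^2=1$. In the basis $\sqrt{\lambda_j}\psi_j$, the reproducing property gives
$$u_{sj}^2=\frac{\lambda_j\psi_j(x_s)^2}{\rho\,\epsilon_s^2}\le\kappa\lambda_j\epsilon_s^{-2}.\tag{5}$$
Proposition 5.5 now yields $n\le F(\eta^2T^2)$. In both cases the assumed bound on $\lambda_j$ decreases in $j$, so $F$ is at most the corresponding integral over $(0,\infty)$.

*Polynomial eigendecay.* The substitution $t=a^{1/\beta_p}r$ gives
$$F(a)\le\int_0^\infty\log_2(1+\kappa C_p\,a\,t^{-\beta_p})\,dt=K_p\,a^{1/\beta_p},\qquad K_p=\int_0^\infty\log_2(1+\kappa C_pr^{-\beta_p})\,dr.\tag{6}$$
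Here $K_p<\infty$ because $\beta_p>1$. For $\eta=T^{-1/(1+\beta_p)}$ we have $(\eta T)^{2/\beta_p}=\eta^{-2}\ge1$. Thus $m\le1+K_p\eta^{-2}$, and $c_p=e+K_p$ works.

*Exponential eigendecay.* Put $\tau=2\log T\ge1$ and $B=\max\{1,\kappa C_{e,1}\}$. Substitute $t=\tau^{1/\beta_e}r$, and use $1+Bz^\tau\le(1+Bz)^\tau$ for $z\ge0$. This gives
$$F(T^2)\le\int_0^\infty\log_2\bigl(1+Be^{\tau-C_{e,2}t^{\beta_e}}\bigr)\,dt\le K_e\,\tau^{1+1/\beta_e},\qquad K_e=\int_0^\infty\log_2\bigl(1+Be^{1-C_{e,2}r^{\beta_e}}\bigr)\,dr<\infty.$$
Since $\log T\ge1$, the constant $c_e=e+2^{1+1/\beta_e}K_e$ works. ∎

### A.5 PROOF OF THEOREM 5.4

In both cases $M\ge e$, so Proposition 5.3 gives $m\le M$ on every run. Also $\eta^{-1}\le\sqrt M$. By Proposition 5.2, $R(T)=O\bigl(M^{3/2}\log(M/\delta)\bigr)$ with probability at least $1-\delta$. Substituting the two values of $M$ gives the two bounds. ∎

## B PROOF OF THEOREM 5.6

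Keep the notation of A.4, where (4)–(6) hold for every $\eta>0$. We may assume $n\ge1$. Let $J=\{s\le n:\epsilon_s^{-1}\le2\eta T/n\}$. The first inequality in (4) gives
$$|J|\ge\frac n2,\qquad\sum_{s\in J}\epsilon_s^{-2}\le\frac{2\eta T}{n}\sum_{s\in J}\epsilon_s^{-1}\le\frac{2\eta^2T^2}{n}.$$
Deleting vectors decreases $I+\sum_{i<s}u_iu_i^\top$ in the positive semidefinite order, and so increases its inverse. Hence the subsequence $(u_s)_{s\in J}$ satisfies (2). By Proposition 5.5, (5) and (6),
$$\frac n2\le F\Bigl(\frac{2\eta^2T^2}n\Bigr)\le K_p\Bigl(\frac{2\eta^2T^2}n\Bigr)^{1/\beta_p}.$$
Therefore $n\le2K_p^{\beta_p/(1+\beta_p)}(\eta T)^{2/(1+\beta_p)}$. Since $\eta T\ge1$, the stage bound holds with $c_p'=e+2K_p^{\beta_p/(1+\beta_p)}$.

For $\eta=1$ this bound is $M=c_p'T^{2/(1+\beta_p)}$. For $\eta=T^{-1/(2+\beta_p)}$ it is $M=c_p'T^{2/(2+\beta_p)}$. In both cases $\eta^{-1}\le\sqrt M$, so Proposition 5.2 gives $R(T)=O\bigl(M^{3/2}\log(M/\delta)\bigr)$ with probability at least $1-\delta$, which is the stated bound. ∎
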